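# Finite Sample Optimal Subspace Identification of Stochastic Systems, Uniformly in the Trajectory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of an $n$-dimensional linear stochastic system without inputs from $N$ independent output trajectories of length $L$. For systems with real, distinct poles in $[-1,1]$, Sun, Hu and Wang showed that the subspace identification method (SIM) estimates $A$, $C$ and the Kalman gain $K$ at the rate $N^{-1/2}$ up to logarithms, provided that $L$ grows like $\log N$. We prove that a non-iterative refinement of the SIM attains the rate $(NL)^{-1/2}$, with no logarithms in $N$ or $L$, no truncation bias and no restriction on the poles. The result holds for every $L\ge 3n+1$, once $N$ exceeds a threshold that does not depend on $L$. A simple pole $\lambda$ is estimated at the rate $(NL)^{-1/2}$, $N^{-1/2}L^{-1}$ or $N^{-1/2}|\lambda|^{-L}$, according as it lies inside, on or outside the unit circle. For simple poles and the entries of $K$, the error is approximately Gaussian with the Cramér–Rao variance, uniformly in $L$. A finite sample minimax lower bound shows that the leading constant cannot be improved.

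## 1. Introduction

Linear time-invariant (LTI) models driven only by noise are used whenever a process can be observed but not actuated. The subspace identification method (SIM) [2] is a standard way to fit them, because it needs only projections, a singular value decomposition and linear least squares.

Its asymptotic theory for one long stationary record is well developed. Consistency and asymptotic normality are proved in [3], and asymptotic efficiency of the canonical correlation variant in [4]. An asymptotically efficient multi-step least-squares method is given in [5]. These results do not say how much data is enough.

Finite sample results are sharpest for *fully observed* systems. Tu, Frostig and Soltanolkotabi [6] obtained the rate $(NL)^{-1/2}$ from many trajectories without stability, and Zhou and Tu [7] matched the instance-specific Frobenius error up to constant factors. Shekhtman et al. [8] give a general framework in which maximum likelihood is instance-optimal up to logarithms, under conditions that must be verified for each model.

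For *partially observed* systems with inputs, see [9, 10]. Without inputs, Tsiamis and Pappas [11] obtained the rate $L^{-1/2}$, up to logarithms, from one trajectory of a non-explosive system. For many trajectories, Xin, Chiu and Sundaram [12] obtained the rate $N^{-1/2}$ for $A$, $C$ and a transient Kalman gain. They allow unstable systems, under a rank condition on the transient filter.

Sun, Hu and Wang [1, Theorem 2] treat the steady-state gain, with $L=2T$ and real, distinct poles in $[-1,1]$. Apart from conditioning factors, their bound is the sum of a term of order $\sqrt{T^5/N}$ and a bias proportional to $\|(A-KC)^T\|$. They deduce the rate $N^{-1/2n}$ for the poles, up to logarithms. Neither [1] nor [12] gives a bound that scales with the total number $NL$ of samples.

In this paper, we determine the optimal error in the many-trajectory problem. Our setting and method differ from those of [1] in three respects. **i)** The poles may be complex, repeated or unstable, and the filter need not start in steady state. **ii)** We pool short windows and obtain $K$ from a Riccati equation, which removes the bias. **iii)** The required number of trajectories does not grow with $L$, whereas [1] needs $N$ at least of order $mL$, where $m$ is the output dimension.

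The contributions are the following.

- We bound the errors of $A,C,K$ by a multiple of $\sqrt{\log(4/\delta)/(NL)}$, with probability $1-\delta$. For smooth functions of the system, we give a bound whose leading coefficient is the Cramér–Rao standard deviation (Theorem 2).
- We prove a Gaussian approximation and a minimax lower bound with the same leading constant, both uniform in $L$ (Theorem 3).
- We find the optimal rate for each simple pole, with confidence intervals that are valid inside, on and outside the unit circle (Theorem 4).

The ingredients of the algorithm are classical. The projection is that of [2], whose lack of bias at a finite horizon is also used in [12]. Pooling of records appears in [13], and estimation of noise covariances from state-free residuals in [14]. The last correction is Le Cam's one-step estimator, and the lower bound is a finite sample form of the Hájek–Le Cam argument [15]. For fixed $L$ and $N\to\infty$, efficiency of one-step estimators is standard. What is new, to our knowledge, is a threshold and a remainder that are independent of $L$, even though the sample covariance of a trajectory may be singular and the Fisher information may grow exponentially.

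Section 2 states the problem and the algorithm. Sections 3 and 4 treat the matrices and the poles, Section 5 gives an example, and Section 6 concludes. All proofs are in the appendix.

**Notations.** We write $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the spectral and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $\sigma_j$ for the $j$-th largest singular value and $\dagger$ for the pseudo-inverse. A semicolon stacks blocks vertically, and $\Phi$ is the standard normal distribution function. The letter $c$ denotes absolute constants, which may differ between occurrences. With the condition number $\kappa\ge2$ defined below, $a\lesssim b$ means $a\le\kappa^c b$, in the semidefinite order for matrices. We write $a\asymp b$ if both directions hold, and $O(b)$ for a term of norm $\lesssim b$.

## 2. Problem Setup

Consider the system
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
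with $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^m$. The noises $\omega_k=(w_k;v_k)\sim\mathcal N(0,\Omega)$ are i.i.d. and independent of $x_0\sim\mathcal N(0,\Pi)$. Put $M=(A;C)$. The parameter $\theta=(M,\Omega,\Pi)$ is unknown, and we observe $N$ independent copies of $(y_0,\dots,y_{L-1})$.

**Assumption 1.** The pair $(A,C)$ is observable, $\Omega\succ0$ and $\Pi\succ0$.

Let $y_{k,j}=(y_k;\dots;y_{k+j-1})$ and $\Gamma_j=(C;CA;\dots;CA^{j-1})$. Then
$$y_{k,j}=\Gamma_jx_k+\eta_{k,j},\qquad \eta_{k,j}=\mathcal B_j(\omega_k;\dots;\omega_{k+j-1}),\tag{1}$$
where $\mathcal B_j$ is block lower triangular Toeplitz, with diagonal block $[0\ \ I]$ and $i$-th subdiagonal block $[CA^{i-1}\ \ 0]$. The covariance of $y_{0,j}$ is
$$\Sigma_j(\theta)=\Gamma_j\Pi\Gamma_j^\top+\mathcal B_j(I\otimes\Omega)\mathcal B_j^\top.\tag{2}$$
We regard (2) as a polynomial map on the vector space $\Theta$ of all triples with symmetric, possibly indefinite, $\Omega$ and $\Pi$.

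Two classical symmetries [16] leave every $\Sigma_j$ unchanged. The first is a *similarity* $x\mapsto\mathcal Tx$. The second is the *shift* by a symmetric matrix $X$:
$$\theta\mapsto(M,\ \Omega+\mathcal L_M(X),\ \Pi+X),\qquad \mathcal L_M(X)=\operatorname{diag}(X,0)-MXM^\top.\tag{3}$$
Indeed, if $\Pi_k$ is the covariance of $x_k$, that of $(x_{k+1};y_k)$ is $M\Pi_kM^\top+\Omega$. The shift adds $X$ to its upper left block and preserves the other blocks, which together with $M$ determine $\Sigma_j$.

The steady-state Kalman gain is defined by the Riccati equation
$$\Omega-\mathcal L_M(P)=(K;I)\,S\,(K;I)^\top,\tag{4}$$
where $P$ is symmetric, $S\succ0$, and $F=A-KC$ has spectral radius below one. Under Assumption 1 a solution exists [16].

At any point of $\Theta$ there is at most one solution. To see this, multiply the difference of two instances of (4) by $[I,-K_1]$ on the left and $[I,-K_2]^\top$ on the right. This gives $P_1-P_2=F_1(P_1-P_2)F_2^\top$, so $P_1=P_2$. A shift replaces $P$ by $P+X$ and preserves $K$.

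**Remark 1.** The setting of [1] is the case where $\Omega$ is block diagonal, $\Pi=2P$ and $L=2T$, as one sees by shifting their innovation form by $P$. A singular $\Pi$ is also covered, since a small shift makes it positive definite.

Choose horizons $\nu\le p$ with $L\ge p+\nu+1$. Let $\mathbb T=\{p,\dots,L-\nu-1\}$, let $z_k=y_{k-p,p}$ be the past window, and put
$$V=\sum_{k\in\mathbb T}\mathbb E z_kz_k^\top,\qquad H=\sum_{k\in\mathbb T}\mathbb E x_kz_k^\top,\qquad \gamma=\frac{\lambda_{\min}(HV^{-1}H^\top)}{|\mathbb T|}.\tag{5}$$

**Assumption 2.** The order $n$ is known, $\Gamma_\nu$ has rank $n$, and $\gamma>0$.

The *condition number* $\kappa$ is any number at least $\max\{\kappa_0,p,1/\gamma\}$, where
$$\kappa_0=\max\Big\{2,\ n,\ m,\ \nu,\ \|C\|,\ \max_{j\le\nu}\|A^j\|,\ \|\Omega^{\pm1}\|,\ \|\Pi^{\pm1}\|,\ 1/\sigma_n(\Gamma_\nu)\Big\}.\tag{6}$$

The theorem of [1] assumes $\sigma_n(\mathcal H_T)>0$, where $\mathcal H_T=\Gamma_T\mathcal K_T$ and $\mathcal K_T=[F^{T-1}K,\dots,K]$. This implies that $(A,K)$ is controllable. The next lemma shows that nothing more is needed here.

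**Lemma 1.** *Let Assumption 1 hold and let $(A,K)$ be controllable.*

*(a) If $p\ge2n$, then $\gamma\ge\gamma_0>0$, where $\gamma_0$ depends only on $(M,\Omega)$.*

*(b) Let $s=\sigma_n(\mathcal K_T)$ for any $T\ge n$. If $p\ge\kappa_0^c\log(2+1/s)$, then $\gamma\ge\kappa_0^{-c}s^2/p$.*

Thus $\nu=n$ and $p=2n$ are admissible for every $L\ge3n+1$, with one value of $\kappa$ for all $L$. By (b), a suitable longer horizon makes $\kappa$ polynomial in $\kappa_0$ and $1/s\le\|\Gamma_T\|/\sigma_n(\mathcal H_T)$.

### 2.1. Subspace identification method

Put $q=2\nu+1$. For a matrix with $\nu+1$ block rows, the subscripts $\uparrow$ and $\downarrow$ select the first and the last $\nu$ block rows.

**Step 1.** Form $Y_p$ and $Y_f$ with columns $z_k$ and $y_{k,\nu+1}$, over all $k\in\mathbb T$ and all trajectories. Let $U$ contain the $n$ leading left singular vectors of $Y_fY_p^\top(Y_pY_p^\top)^{-1/2}$.

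**Step 2.** Let $A_\circ=U_\uparrow^\dagger U_\downarrow$, let $C_\circ$ be the first block row of $U$, and put $M_\circ=(A_\circ;C_\circ)$.

**Step 3.** Let $\mathcal P_\circ$ be the orthogonal projector onto $\ker\Gamma_q(M_\circ)^\top$. Let $R_k$ be the sample second moment of $y_{k,q}$, and let $\bar R$ be the average of $R_0,\dots,R_{L-q}$. Choose a symmetric $\Omega_\circ$ that minimizes
$$L\,\|\mathcal P_\circ(\Sigma_q(M_\circ,\Omega_\circ,0)-\bar R)\mathcal P_\circ\|_{\rm F}^2+\|\Sigma_q(M_\circ,\Omega_\circ,0)-R_0\|_{\rm F}^2.\tag{7}$$
Put $\theta_\circ=(M_\circ,\Omega_\circ,0)$. By (3), the zero in the last entry loses no generality.

**Step 4.** Let $\widehat\Sigma$ be the sample second moment of $y_{0,L}$, and let $\Sigma_\circ=\Sigma_L(\theta_\circ)$. Set $\widehat\theta=\theta_\circ+h$, where $h=(h_M,h_\Omega,h_\Pi)\in\Theta$ minimizes
$$\big\|\Sigma_\circ^{-1/2}\big(\widehat\Sigma-\Sigma_\circ-D\Sigma_L(\theta_\circ)[h]\big)\Sigma_\circ^{-1/2}\big\|_{\rm F}.\tag{8}$$
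Among the minimizers, take the one with least $|h|_{A_\circ}$, where
$$|h|_A^2=\|h_M\mathcal G(A)^{1/2}\|_{\rm F}^2+L\|h_\Omega\|_{\rm F}^2+\|h_\Pi\|_{\rm F}^2,\qquad \mathcal G(A)=\sum_{j=0}^{L-1}(L-j)A^j(A^j)^\top.\tag{9}$$

**Step 5.** Solve (4) at $\widehat\theta$. Return $(\widehat A,\widehat C,\widehat K)$ in a basis in which the estimated $\Gamma_{\nu+1}$ has orthonormal columns.

Steps 3 and 4 are linear least-squares problems, so no nonconvex optimization is involved. The algorithm uses neither $\kappa$ nor the failure probability. If a step is undefined, the output is arbitrary.

## 3. Finite Sample Analysis of System Matrices

Assumptions 1 and 2 are in force from now on. Fix $\delta\in(0,1)$, put $u=\log(4/\delta)$, and write $|\cdot|$ for the norm (9) at the true $A$.

First, we bound the error after Step 3.

**Theorem 1.** *If $N\ge\kappa^cu$, the following holds with probability at least $1-\delta$. The estimate $\theta_\circ$ is obtained from a point $\theta+\zeta_\circ$ by a shift $X$ followed by a similarity $\mathcal T$, where*
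$$|\zeta_\circ|\lesssim\sqrt{u/N},\qquad \|X\|,\ \|\mathcal T\|,\ \|\mathcal T^{-1}\|\lesssim1.$$

Second, we show that (9) is the right norm. The Fisher information of one trajectory in the direction $h$ is
$$\mathcal I_\theta(h)=\tfrac12\|\Sigma^{-1/2}D\Sigma_L(\theta)[h]\Sigma^{-1/2}\|_{\rm F}^2,\qquad \Sigma=\Sigma_L(\theta).$$
Let $\mathcal V_\theta\subset\Theta$ be the span of the infinitesimal similarities and shifts at $\theta$.

**Lemma 2.** *For all $h\in\Theta$, we have $\mathcal I_\theta(h)\asymp\min_{h'\in\mathcal V_\theta}|h-h'|^2$.*

Finally, we state the end-to-end guarantee.

**Definition 1.** An *invariant* is a real function $g$ of the parameter that is unchanged by similarities and shifts and is $C^2$ on the ball $\{\theta+\zeta:|\zeta|\le1/\kappa\}$. Let $b(g)$ be the largest norm of $D^2g$ on this ball, with respect to $|\cdot|$, and put
$$\sigma_\theta(g)=\sup\{Dg(\theta)[h]:\mathcal I_\theta(h)\le1\}.$$
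Thus $\sigma_\theta(g)^2/N$ is the Cramér–Rao bound for $g$.

The entries of $A',C',K'$ at a parameter $\theta'$ become invariants when they are read in the basis in which $\Gamma_{\nu+1}(\theta)^\dagger\Gamma_{\nu+1}(\theta')=I$. We call them *aligned entries*. Let $(\overline A,\overline C,\overline K)$ be the true system in a basis in which $\Gamma_{\nu+1}$ has orthonormal columns.

**Theorem 2.** *Let $N\ge\kappa^cu$. For every $L\ge p+\nu+1$, and with no condition on the spectrum of $A$, the following hold.*

*(a) With probability at least $1-\delta$, there is an orthogonal matrix $\mathcal U$ such that*
$$\max\big\{\|\widehat A-\mathcal U^\top\overline A\mathcal U\|,\ \|\widehat C-\overline C\mathcal U\|,\ \|\widehat K-\mathcal U^\top\overline K\|\big\}\le\kappa^c\sqrt{\frac{u}{NL}}.\tag{10}$$

*(b) For each invariant $g$, with probability at least $1-\delta$,*
$$|g(\widehat\theta)-g(\theta)|\le\sigma_\theta(g)\sqrt{\frac{2u}{N}}+\kappa^c\big(\sigma_\theta(g)+b(g)\big)\frac uN.\tag{11}$$

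*(c) After $\kappa$ is replaced by a fixed power of itself, every aligned entry is an invariant with $\sigma_\theta(g)\lesssim L^{-1/2}$ and $b(g)\lesssim L^{-1}$. For every entry of $K$, $\sigma_\theta(g)\asymp L^{-1/2}$.*

The next theorem shows that the leading constant is exact.

**Theorem 3.** *Let $g$ be an invariant with $\sigma_\theta(g)>0$ and $b(g)\le\kappa\sigma_\theta(g)$, and let $N\ge\kappa^c$.*

*(a) For all real $t$,*
$$\Big|\mathbb P_\theta\Big(\frac{\sqrt N\,(g(\widehat\theta)-g(\theta))}{\sigma_\theta(g)}\le t\Big)-\Phi(t)\Big|\le\kappa^c\,\frac{\log N}{\sqrt N}.$$
*The same holds with $\sigma_{\widehat\theta}(g)$ in the denominator.*

*(b) For every estimator $\widetilde g$ and every $t>0$, there is a system $\theta'$ with $|\theta'-\theta|\le N^{-1/4}$ and condition number at most $\kappa^c$ such that*
$$\mathbb P_{\theta'}\Big(|\widetilde g-g(\theta')|>\frac{t\,\sigma_{\theta'}(g)}{\sqrt N}\Big)\ge2\Phi(-t)-\kappa^c(1+t)N^{-1/4}.$$

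By (a), our error exceeds $t$ Cramér–Rao standard deviations with probability $2\Phi(-t)+o(1)$. By (b), no estimator does better throughout a neighborhood of the system. Both statements are uniform in $L$. Applied to an entry of $K$, they show that the rate in (10) is optimal near every system.

**Remark 2.** The lower bound concerns the model of Section 2, in which $\Pi$ and the correlation between $w_k$ and $v_k$ are unknown. Prior knowledge of these could reduce the constant. We have not optimized the exponent $c$. Also, $\kappa$ can be large when $n/m$ is large, because of the ill-conditioning discussed in [1].

## 4. Finite Sample Analysis of System Poles

The norm (9) weights each mode by its accumulated energy, so different poles are estimated at different rates. Put
$$\tau_L(\lambda)=\sum_{j=0}^{L-1}(L-j)|\lambda|^{2j}.$$
As in [1], let $d_{\rm H}(\widehat A,A)$ be the Hausdorff distance between the two spectra.

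For a simple eigenvalue $\lambda$ of $A$, fix a circle of radius at most one, centered at $\lambda$, with no other eigenvalue on or inside it. Let $\chi(\lambda)$ be the maximum of $\|(zI-A)^{-1}\|$ on this circle.

**Theorem 4.** *Let $N\ge\kappa^cu$. With probability at least $1-\delta$, we have $d_{\rm H}(\widehat A,A)\le\kappa^c(u/(NL))^{1/2n}$. On the same event, for every simple eigenvalue with $\chi(\lambda)\le\kappa$, the circle encloses exactly one eigenvalue $\widehat\lambda$ of $\widehat A$, and*
$$|\widehat\lambda-\lambda|\le\kappa^c\sqrt{\frac{u}{N\,\tau_L(\lambda)}}.\tag{12}$$
*For such an eigenvalue, let $g=\operatorname{Re}\lambda$, or $g=\operatorname{Im}\lambda$ if $\lambda$ is not real. Then $\sigma_\theta(g)\asymp\tau_L(\lambda)^{-1/2}$, and Theorem 3 applies to $g$ after $\kappa$ is replaced by a fixed power of itself.*

For a fixed system, the optimal rates are therefore as follows.

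| Simple pole | Optimal error |
|---|---|
| inside the unit circle | $(NL)^{-1/2}$ |
| on the unit circle | $N^{-1/2}L^{-1}$ |
| outside the unit circle | $N^{-1/2}\lvert\lambda\rvert^{-L}$ |

**Remark 3.** In [1] all poles are simple, so (12) replaces the rate $N^{-1/2n}$ by $(NL)^{-1/2}$ or better. The constant then depends on the pole separation through $\chi$, while the first bound of Theorem 4 does not. By Theorem 3(a), the interval $g(\widehat\theta)\pm t\,\sigma_{\widehat\theta}(g)/\sqrt N$ has coverage $1-2\Phi(-t)+O(N^{-1/2}\log N)$ in all three cases.

## 5. An Illustrative Example

A closed-form example shows that the algorithm of [1] has to be changed to obtain Theorem 2. Take $A=C=1$ and $\Omega=\operatorname{diag}(1,2)$. Then $P=2$ and $K=1/2$, and the initial condition of [1] gives $\Pi=4$.

Fix $T\ge2$ and let $N\to\infty$. The regression matrix of [1] converges to the population regression matrix, which has rank one. Its upper right entry is the transient gain $P_{T-1}/(P_{T-1}+2)$, where $P_0=4$ and $P_{k+1}=(3P_k+2)/(P_k+2)$. Since $(P_k-2)/(P_k+1)=\frac25\,4^{-k}$, the estimate of the similarity invariant $CK$ converges to
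$$\frac12+\frac{3}{5\cdot4^T-2}\ne CK.$$
That algorithm is thus inconsistent at every fixed length.

For our algorithm, take $\nu=p=1$. Then $\gamma=\bar\Pi^2/(\bar\Pi+2)$, where $\bar\Pi\ge4$ is an average of state variances, so $\kappa=4$ is admissible. For every $L\ge3$ and $N\ge cu$, with probability at least $1-\delta$,
$$|\widehat C\widehat K-CK|\le c\sqrt{\frac{u}{NL}},\qquad |\widehat A-1|\le\frac cL\sqrt{\frac uN}.$$

## 6. Conclusions

A pooled subspace estimate, followed by two linear least-squares steps and a Riccati equation, identifies $A$, $C$ and $K$ at the optimal rate $(NL)^{-1/2}$ for any spectrum. For the Kalman gain and simple poles, it also attains the optimal leading constant, after a number of trajectories that does not depend on their length. We leave open the sharp dependence of this threshold on $\kappa$, and the optimal rates for repeated poles in this setting.

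## Appendix

Write $\epsilon=\sqrt{u/N}$, $\Gamma=\Gamma_{\nu+1}$, $\mathcal G=\mathcal G(A)$ and $Q=\operatorname{Cov}(w_k)$. A quantity is *small* if it is at most $\kappa^{-c}$ for a sufficiently large absolute $c$. Only finitely many such conditions occur, so $N\ge\kappa^cu$ makes $\epsilon$ small. For matrices whose size does not depend on $N$ or $L$, the entrywise, spectral and Frobenius norms are equivalent up to $\kappa^c$. Note that $L\ge q$ and $L-q+1\ge L/q$.

### A.1. Some Lemmas

**Lemma 3.** *Let $\bar\phi$ be the average of $N$ independent copies of a centered Gaussian quadratic form with variance $s^2>0$. For every $u>0$,*
$$\mathbb P\big(|\bar\phi|>s\sqrt{2u/N}+\sqrt2\,su/N\big)\le2e^{-u}.$$
*For $1\le u\le N$, we have $(\mathbb E|\bar\phi|^u)^{1/u}\le cs\sqrt{u/N}$. The distribution function of $\sqrt N\bar\phi/s$ is uniformly within $c/\sqrt N$ of $\Phi$.*

*Proof.* Diagonalize the form as $\phi=\sum_ja_j(\xi_j^2-1)$, with independent standard normal $\xi_j$ and $s^2=2\sum_j a_j^2$. Then $\mathbb E\phi^4\le15s^4$, and
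$$\log\mathbb Ee^{t\phi}\le\frac{t^2s^2}{2(1-\sqrt2s|t|)}\qquad\text{for }\sqrt2s|t|<1.$$
Bernstein's inequality [17, Section 2.4] gives the tail bound, and integrating it gives the moment bound. The last claim is the Berry–Esseen theorem. ∎

**Lemma 4.** *(a) Under Assumption 1 and $\operatorname{rank}\Gamma_\nu=n$, for any initial covariance and $k\ge\nu$,*
$$\operatorname{Cov}(x_k-A^\nu\Gamma_\nu^\dagger y_{k-\nu,\nu})\preceq\kappa_0^cI.$$
*Moreover, $\|P\|,\|K\|,\|S^{\pm1}\|\le\kappa_0^c$, $\ P-FPF^\top\succeq\kappa_0^{-1}I$, and $\|F^j\|\le\kappa_0^c\exp(-j/\kappa_0^c)$.*

*(b) We have $\mathcal G\succeq LI$, $\ A^j\mathcal G(A^j)^\top\preceq\|A^j\|^2\mathcal G$, and*
$$HV^{-1}H^\top\asymp\sum_{k\in\mathbb T}\Pi_k\asymp\sum_{k<L}\Pi_k\asymp\mathcal G.$$

*Proof.* (a) By (1), the state $x_{k-\nu}$ cancels in the difference. What remains is a combination of $\nu$ noise vectors with coefficients of norm at most $\kappa_0^c$.

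If the system starts with covariance $P$, then $P$ is the optimal prediction error covariance at all times. Hence $0\preceq P\preceq\kappa_0^cI$, and (4) gives the bounds on $S^{\pm1}$ and $K$. Multiplying (4) by $[I,-K]$ and its transpose gives
$$P-FPF^\top=[I,-K]\,\Omega\,[I,-K]^\top\succeq\kappa_0^{-1}I.$$
Thus $P\succeq\kappa_0^{-1}I$ and $FPF^\top\preceq(1-\kappa_0^{-c})P$, which yields the decay of $F^j$.

(b) The first two claims follow from (9), because powers of $A$ commute.

Put $G_k=\sum_{j\le k}A^j(A^j)^\top$. Then $\mathcal G=\sum_{k<L}G_k$ and $\kappa^{-1}G_k\preceq\Pi_k\preceq\kappa G_k$. The sequence $G_k$ is increasing, and
$$G_{k+\nu}=G_{k-1}+A^kG_\nu(A^k)^\top\preceq\|G_\nu\|G_k.$$
So each of the $p+\nu$ terms with $k\notin\mathbb T$ is $\lesssim G_{L-\nu-1}$. This proves the last two equivalences.

Finally, $\sum_{\mathbb T}\Pi_k-HV^{-1}H^\top$ is the residual covariance in the pooled regression of $x_k$ on $z_k$. It is positive semidefinite. By (a) and (5), it is $\lesssim|\mathbb T|I\lesssim HV^{-1}H^\top$. ∎

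We will use the identity $A'^j-A^j=\sum_{i<j}A'^{j-1-i}(A'-A)A^i$. If $\|M'-M\|$ is small, induction gives $\|A'^j\|\lesssim1$ for $j\le q$. It follows that $\Gamma_q$ and $\mathcal B_q$ change by $O(\|M'-M\|)$, and that $\sigma_n(\Gamma_\nu(M'))\gtrsim1$. With Lemma 4(b), the identity also gives
$$\|(\Gamma_q(M')-\Gamma_q)\mathcal G^{1/2}\|\lesssim\|(M'-M)\mathcal G^{1/2}\|.\tag{13}$$

The next lemma is a quantitative form of the construction of a storage function for a lossless system [18].

**Lemma 5.** *Let $\|M'-M\|$ be small, and let $\mathcal P$ be the orthogonal projector onto $\ker\Gamma_q(M')^\top$. For arbitrary symmetric $\Omega',\Pi'$, put $B=\Sigma_q(M',\Omega',\Pi')$. There is a symmetric $X$ with*
$$\|\Omega'-\mathcal L_{M'}(X)\|\lesssim\|\mathcal PB\mathcal P\|,\qquad \|\Pi'-X\|\lesssim\|B\|.$$

*Proof.* In this proof $A,\Gamma_j,\mathcal B_j$ refer to $M'$, and $Z[a]=a^\top Za$. Given $a=(a_0;\dots;a_{q-1})$, run the backward recursion $\mu_q=0$, $\mu_k=M'^\top(\mu_{k+1};a_k)$. Then $\mu_0=\Gamma_q^\top a$, and (2) gives
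$$B[a]=\Pi'[\mu_0]+\sum_{k<q}\Omega'[(\mu_{k+1};a_k)].$$
Call the sum the cost of the path, and put $\beta=\|\mathcal PB\mathcal P\|$. If the path returns to $\mu_0=0$, then $a=\mathcal Pa$, so its cost is at most $\beta\|a\|^2$ in absolute value.

In $\nu$ steps, the controls $(\Gamma_\nu^\dagger)^\top\mu$ lead from $0$ to $\mu$, and the controls $-(A^\nu\Gamma_\nu^\dagger)^\top\mu$ lead from $\mu$ to $0$. Both have norm $O(\|\mu\|)$. Their costs are quadratic forms in $\mu$, which we call $Y[\mu]$ and $X[\mu]$.

Go from $0$ to $\mu$, return, and rest at $0$ for one step. This gives
$$|Y[\mu]+X[\mu]|\lesssim\beta\|\mu\|^2.$$
Now insert instead one step with an arbitrary control $a'$ before returning. With $\xi=(\mu;a')$, this gives
$$|Y[\mu]+\Omega'[\xi]+X[M'^\top\xi]|\lesssim\beta\|\xi\|^2.$$
The difference of the two expressions is $(\Omega'-\mathcal L_{M'}(X))[\xi]$, which proves the first bound. By shift invariance,
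$$\Gamma_q(\Pi'-X)\Gamma_q^\top=B-\mathcal B_q\big(I\otimes(\Omega'-\mathcal L_{M'}(X))\big)\mathcal B_q^\top,$$
which proves the second. ∎

Put $W(\zeta)=\Sigma^{-1/2}\Sigma_L(\theta+\zeta)\Sigma^{-1/2}$. This is a polynomial in $\zeta$, so it is also defined for complex $\zeta$.

**Lemma 6.** *For complex $\zeta$ with $|\zeta|$ small, $\|W(\zeta)-I\|_{\rm F}\lesssim|\zeta|$. If $\zeta$ is also real, then $\theta+\zeta$ satisfies Assumptions 1 and 2 with condition number $\lesssim1$, and its state matrix $A'$ satisfies $\mathcal G(A')\asymp\mathcal G$.*

*Proof.* The vector $\mathbf s=(x_0;x_1;y_0;\dots;x_L;y_{L-1})$ solves
$$\mathbf s=\mathbf M(M)\mathbf s+(x_0;\omega_0;\dots;\omega_{L-1}),$$
where $\mathbf M$ is linear in $M$ and strictly block lower triangular. Put $\mathbf D=\operatorname{diag}(\Pi,\Omega,\dots,\Omega)$ and $\mathbf R=(I-\mathbf M(M))^{-1}\mathbf D^{1/2}$. At $\theta+\zeta$, the covariance of $\mathbf s$ is
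$$\mathbf R\,(I-\mathbf X)^{-1}(I+\mathbf Z)(I-\mathbf X)^{-\top}\mathbf R^\top,$$
where
$$\mathbf X=\mathbf D^{-1/2}\mathbf M(\zeta_M)\mathbf R,\qquad \mathbf Z=\mathbf D^{-1/2}\operatorname{diag}(\zeta_\Pi,\zeta_\Omega,\dots,\zeta_\Omega)\mathbf D^{-1/2}.$$
We have $\|\mathbf Z\|_{\rm F}\lesssim|\zeta|$ and, by Lemma 4(b),
$$\|\mathbf X\|_{\rm F}^2=\sum_{k<L}\mathbb E\|\Omega^{-1/2}\zeta_Mx_k\|^2\lesssim|\zeta|^2.$$
So the factor between $\mathbf R$ and $\mathbf R^\top$ differs from $I$ by $O(|\zeta|)$ in Frobenius norm. If $\mathbf R_y$ consists of the output rows of $\mathbf R$, then $\Sigma^{-1/2}\mathbf R_y$ has orthonormal rows. This proves the first claim.

For real $\zeta$, the joint covariance changes by a factor $1+O(|\zeta|)$ in the semidefinite order. The quantities in (6) remain $\lesssim1$, so $\mathcal G(A')\asymp\sum_{k<L}\Pi_k'\asymp\mathcal G$. Both $\sum_{\mathbb T}\Pi_k$ and the residual covariance in the proof of Lemma 4(b) change by factors $1+O(|\zeta|)$, the latter because it is a Schur complement. Both are $\lesssim HV^{-1}H^\top$, which is their difference. Hence $\gamma'\ge\gamma/2$. ∎

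By Cauchy's estimates, on a smaller ball the first two derivatives of $W$ are $\lesssim1$ as maps from $|\cdot|$ to the Frobenius norm. Define
$$B_h(\zeta)=W^{-1}\,DW[h]\,W^{-1},\qquad J_\zeta h=W^{-1/2}\,DW[h]\,W^{-1/2},$$
where $W$ and $DW$ are evaluated at $\zeta$, and $J_\zeta$ is used only for real $\zeta$. Then $B_h(0)=J_0h$ and $\mathcal I_{\theta+\zeta}(h)=\frac12\|J_\zeta h\|_{\rm F}^2$. For small $|\zeta|$,
$$\|J_0h\|_{\rm F}\lesssim|h|,\qquad \|J_\zeta h-J_0h\|_{\rm F}\lesssim|\zeta||h|,\qquad \|B_h(\zeta)-J_0h\|_{\rm F}\lesssim|\zeta||h|.\tag{14}$$

Put $E=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I$. This matrix is not small when $N<mL$, so we control only the linear functionals of it that the algorithm uses.

**Lemma 7.** *Every entry of the following statistics of one trajectory has variance $\lesssim1$:*
$$\begin{gathered}V^{-1/2}\sum_{\mathbb T}z_kz_k^\top V^{-1/2},\qquad \mathcal G^{-1/2}\sum_{\mathbb T}x_kz_k^\top V^{-1/2},\qquad \sum_{\mathbb T}\eta_{k,\nu+1}z_k^\top V^{-1/2},\\ \sum_{k<L}x_k^\top\mathcal G^{-1}x_k,\qquad L^{-1/2}\sum_{k=0}^{L-q}\eta_{k,q}\eta_{k,q}^\top,\qquad y_{0,q}y_{0,q}^\top.\end{gathered}\tag{15}$$
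*There is an event $\mathcal E$, of probability at least $1-e^{-u}$, on which their sample means are within $O(\epsilon)$ of their expectations. On $\mathcal E$, for all real $h$ and all real $\zeta$ with $|\zeta|$ small, we also have*
$$|\langle J_0h,E\rangle|\lesssim\epsilon|h|,\qquad |\langle B_h(\zeta)-J_0h,E\rangle|\lesssim\epsilon|\zeta||h|.\tag{16}$$

*Proof.* Centered jointly Gaussian vectors satisfy $\mathbb E(a^\top b)^2\le3\,\mathbb E\|a\|^2\,\mathbb E\|b\|^2$. With Lemma 4(b), this handles the first, second, fourth and sixth statistics.

In the third, $\eta_{k,\nu+1}$ is independent of $z_k$. The summands are therefore centered, their second moments add up to $O(1)$, and summands more than $\nu$ apart are uncorrelated. In the fifth, summands at least $q$ apart are independent. This proves the variance bounds.

Let $e_1,\dots,e_d$ be an orthonormal basis of $(\Theta,|\cdot|)$, so that $d\lesssim1$. In these coordinates, $B_{e_i}$ is holomorphic with Frobenius norm $\lesssim1$ on a polydisc of radius $r=\kappa^{-c}$. Its Taylor coefficients $B_{i,\alpha}$ are real and symmetric, and Cauchy's estimate gives $\|B_{i,\alpha}\|_{\rm F}\lesssim r^{-\|\alpha\|_1}$, uniformly in $\alpha$. For any real symmetric $B$, the variable $\langle B,E\rangle$ is an average as in Lemma 3, with $s=\sqrt2\|B\|_{\rm F}$.

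Put $r_0=r/(2d)$. Let $\Xi$ be the sum of the absolute deviations of the sample means of all entries in (15), plus
$$\sum_{i,\alpha}r_0^{\|\alpha\|_1}|\langle B_{i,\alpha},E\rangle|.$$
Since $\sum_\alpha(2d)^{-\|\alpha\|_1}\le2$, Minkowski's inequality and Lemma 3 give $(\mathbb E\Xi^u)^{1/u}\lesssim\epsilon$. By Markov's inequality, the event $\mathcal E=\{\Xi\le e(\mathbb E\Xi^u)^{1/u}\}$ has probability at least $1-e^{-u}$. Finally, $|\zeta^\alpha|\le(|\zeta|/r_0)\,r_0^{\|\alpha\|_1}$ whenever $|\zeta|\le r_0$ and $\alpha\ne0$. Linearity in $h$ now gives (16). ∎

### A.2. The proof of Lemma 1

In this proof, $\lesssim$ and $O$ refer to $\kappa_0$.

Second moments are affine in the initial covariance. Hence $H/|\mathbb T|$ and $V/|\mathbb T|$ are the moments of $(x_p,y_{0,p})$ for the system started from the average of $\Pi_{k-p}$ over $k\in\mathbb T$. It therefore suffices to bound from below
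$$\varepsilon^2=\operatorname{Var}\pi,\qquad \pi=\mathbb E[a^\top x_p\mid y_{0,p}],$$
over all unit vectors $a$ and all initial covariances. This infimum is nondecreasing in $p$, since $y_0$ may be discarded.

Put $r=a^\top x_p-\pi$, $\mu_k=(A^\top)^{p-k}a$ and $\bar x_k=\mathbb E[x_kr]$. We have
$$a^\top x_p=\mu_0^\top x_0+\sum_{k<p}\mu_{k+1}^\top w_k,$$
so $\mathbb E[\omega_kr]=\Omega(\mu_{k+1};0)+O(\varepsilon)$. Since $\mathbb E[y_kr]=0$ for $k<p$, we obtain
$$(\bar x_{k+1};0)=M\bar x_k+\Omega(\mu_{k+1};0)+O(\varepsilon),\qquad \mu_0^\top\bar x_0\ge-\varepsilon^2/4.\tag{17}$$
For the second claim, note that $\mu_0^\top\bar x_0\ge t^2-t\varepsilon$, where $t^2=\operatorname{Var}(\mu_0^\top x_0)$.

Lemma 4(a) gives $\operatorname{Var}r\lesssim1$. From $\Gamma_\nu\bar x_0=-\mathbb E[\eta_{0,\nu}r]$ we get $\|\bar x_0\|\lesssim1$. From $\mu_1^\top Q\mu_1\le\varepsilon^2+\operatorname{Var}r$ we get $\|\mu_0\|\lesssim1+\varepsilon$. Put $d_k=\bar x_k-P\mu_k$. Substituting (4) into (17) gives
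$$d_{k+1}=Fd_k+O(\varepsilon),\qquad Cd_k+SK^\top\mu_{k+1}=O(\varepsilon),\qquad \mu_k=A^\top\mu_{k+1}.\tag{18}$$

*(b)* By (18) and Lemma 4(a), $\|K^\top\mu_{k+1}\|\lesssim\varepsilon+\|F^k\|$. Put $f=\sum_{i\ge p/2-1}\|F^i\|$. Then $\|a^\top A^jK\|\lesssim\varepsilon+f$ for $j\le p/2$. The identity
$$F^j=A^j-\sum_{i<j}A^iKCF^{j-1-i}$$
gives the same bound for $\|a^\top F^jK\|$. The blocks with $j>p/2$ contribute $O(f)$ in total. Hence
$$s\le\|a^\top\mathcal K_T\|\lesssim\sqrt p\,(\varepsilon+f).$$
For the stated $p$, the term containing $f$ contributes at most $s/2$, which proves (b).

*(a)* We may take $\nu=n$ and $p=2n$. Suppose that the infimum of $\varepsilon$ is zero. Passing to a convergent subsequence of $(a,\bar x_0)$ gives a solution of (17) and (18) with $\varepsilon=0$ and $\|\mu_{2n}\|=1$.

Call $(d_k,\mu_k)\to(d_{k+1},\mu_{k+1})$ a *step* if it satisfies (18) exactly. Let $\mathcal Z_j\subset\mathbb R^{2n}$ be the space of endpoints of chains of $j$ steps. These spaces decrease, and they are constant once two consecutive ones agree. Thus $\mathcal Z_{2n+1}=\mathcal Z_{2n}$.

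Consider the vector space of steps that start in $\mathcal Z_{2n}$. The endpoint map sends it onto $\mathcal Z_{2n}$. The starting point map is injective: a step from $0$ to $(d,\mu)$ has $d=0$, $A^\top\mu=0$ and $K^\top\mu=0$, so $\mu=0$ by controllability. By counting dimensions, every point of $\mathcal Z_{2n}$ starts a step. Our chain therefore extends to all $k\ge0$.

Along it, $d_k=F^kd_0\to0$. Hence $K^\top(A^\top)^j\mu_k=K^\top\mu_{k-j}\to0$ for each $j$, and controllability gives $\mu_k\to0$. So $\mu_k^\top\bar x_k\to0$, where $\bar x_k=d_k+P\mu_k$. On the other hand, every step satisfies the recursion in (17) exactly, which gives
$$\mu_{k+1}^\top\bar x_{k+1}=\mu_k^\top\bar x_k+\mu_{k+1}^\top Q\mu_{k+1}.$$
Since $\mu_0^\top\bar x_0\ge0$, we get $\mu_k^\top\bar x_k\ge\lambda_{\min}(Q)>0$ for all $k\ge2n$. This is a contradiction. ∎

### A.3. The proof of Theorem 1

We work on the event $\mathcal E$.

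**The matrices $A$ and $C$.** Let $\widehat H$ and $\widehat V$ be the sample versions of $H$ and $V$. By Lemma 7, $V/2\preceq\widehat V\preceq2V$. The third statistic in (15) is centered, so (1) gives
$$N^{-1/2}Y_fY_p^\top(Y_pY_p^\top)^{-1/2}=\Gamma Z+Z',\qquad Z=\widehat H\widehat V^{-1/2},\qquad \|Z'\|\lesssim\epsilon.$$
By Lemma 4(b), $\sigma_n(\mathcal G^{-1/2}HV^{-1/2})\gtrsim1$. By Lemma 7, the same holds for $\widehat H$. Hence $ZZ^\top\gtrsim\mathcal G$.

Put $\Delta=(I-UU^\top)\Gamma$ and $\mathcal T=U^\top\Gamma$. Since $\Gamma Z$ has rank $n$,
$$\|\Delta Z\|\le\|(I-UU^\top)(\Gamma Z+Z')\|+\|Z'\|\le2\|Z'\|.$$
Thus $\|\Delta\mathcal G^{1/2}\|\lesssim\epsilon$. As $U\mathcal T=\Gamma-\Delta$, we get $\|\mathcal T^{\pm1}\|\lesssim1$.

Let $A'=\mathcal T^{-1}A_\circ\mathcal T$, $C'=C_\circ\mathcal T$ and $M'=(A';C')$. Then $C-C'$ is the first block row of $\Delta$, and
$$A'-A=(\Gamma_\nu-\Delta_\uparrow)^\dagger(\Delta_\uparrow A-\Delta_\downarrow).$$
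Lemma 4(b) gives $\|(M'-M)\mathcal G^{1/2}\|\lesssim\epsilon$, and hence $\|M'-M\|\lesssim\epsilon/\sqrt L$.

**The covariances.** Step 3 commutes with similarities, so we may carry it out with $M'$ in place of $M_\circ$. Let $f(\Omega',\Pi')$ be the objective (7) evaluated at $\Sigma_q(M',\Omega',\Pi')$. We have
$$\mathcal P_\circ y_{k,q}=\mathcal P_\circ\eta_{k,q}+\mathcal P_\circ(\Gamma_q-\Gamma_q(M'))x_k.$$
By (13) and the fourth statistic in (15), the last term has mean square $O(\epsilon^2/L)$ over all windows and trajectories. The fifth statistic and the Cauchy–Schwarz inequality then give
$$\begin{aligned}\mathcal P_\circ\bar R\mathcal P_\circ&=\mathcal P_\circ\Sigma_q(M,\Omega,0)\mathcal P_\circ+O(\epsilon/\sqrt L)\\&=\mathcal P_\circ\Sigma_q(M',\Omega,\Pi)\mathcal P_\circ+O(\epsilon/\sqrt L).\end{aligned}$$
The sixth statistic gives $R_0=\Sigma_q(M',\Omega,\Pi)+O(\epsilon)$. So $f(\Omega,\Pi)\lesssim\epsilon^2$.

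Since $f$ is shift invariant, the minimizer $\Omega'$ of $f(\cdot,0)$ also satisfies $f(\Omega',0)\lesssim\epsilon^2$. By linearity, $B=\Sigma_q(M',\Omega'-\Omega,-\Pi)$ satisfies
$$\sqrt L\,\|\mathcal P_\circ B\mathcal P_\circ\|+\|B\|\lesssim\epsilon.$$
Lemma 5 supplies an $X$ for which
$$\zeta_\circ=(M'-M,\ \Omega'-\Omega-\mathcal L_{M'}(X),\ -\Pi-X)$$
has $|\zeta_\circ|\lesssim\epsilon$. In particular, $\|X\|\lesssim1$. The shift by $X$ maps $\theta+\zeta_\circ$ to $(M',\Omega',0)$, and the similarity $\mathcal T$ maps this to $\theta_\circ$. ∎

### A.4. The proof of Lemma 2

The map $J_0$ vanishes on $\mathcal V_\theta$, so the upper bound follows from (14).

For the lower bound, put $\iota=\mathcal I_\theta(h)^{1/2}$, and let a dot denote the derivative along $h$. For $y=y_{0,L}$ and symmetric $B$, the Cauchy–Schwarz inequality gives
$$|\langle B,\dot\Sigma\rangle|\le\iota\,\operatorname{Var}(y^\top By)^{1/2}.$$
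Thus the mean of any quadratic statistic changes at a speed of at most $\iota$ times its standard deviation.

An infinitesimal similarity changes $\dot\Gamma$ by $\Gamma Y$, with $Y$ arbitrary. Subtracting one from $h$, we may assume $\Gamma^\top\dot\Gamma=0$. Consider
$$(I-\Gamma\Gamma^\dagger)\sum_{\mathbb T}y_{k,\nu+1}z_k^\top V^{-1/2},$$
with $\Gamma$ and $V$ held at their true values. By (1) and Lemma 7, its entries have variance $\lesssim1$. Its mean under $\theta'$ is $(I-\Gamma\Gamma^\dagger)\Gamma(\theta')H(\theta')V^{-1/2}$, whose derivative is $\dot\Gamma HV^{-1/2}$. Lemma 4(b) gives $\|\dot\Gamma\mathcal G^{1/2}\|\lesssim\iota$.

Now $\dot C$ is the first block row of $\dot\Gamma$, and $\dot A=\Gamma_\nu^\dagger(\dot\Gamma_\downarrow-\dot\Gamma_\uparrow A)$. Therefore $|(h_M,0,0)|\lesssim\iota$. By (14) and the triangle inequality, $h''=(0,h_\Omega,h_\Pi)$ has $\mathcal I_\theta(h'')^{1/2}\lesssim\iota$.

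Put $B=\Sigma_q(M,h_\Omega,h_\Pi)$, and let $\mathcal P$ project onto $\ker\Gamma_q^\top$. Along $h''$, the mean of $y_{0,q}y_{0,q}^\top$ has derivative $B$. The mean of the average of $\mathcal Py_{k,q}y_{k,q}^\top\mathcal P$ over $0\le k\le L-q$ has derivative $\mathcal PB\mathcal P$. By Lemma 7, the entries of these two statistics have variances $O(1)$ and $O(1/L)$. Hence
$$\|B\|+\sqrt L\,\|\mathcal PB\mathcal P\|\lesssim\iota.$$
Lemma 5 gives an $X$ with $|h''-(0,\mathcal L_M(X),X)|\lesssim\iota$, which completes the proof. ∎

**A consequence.** At any observable $\theta'$, the space $\mathcal V_{\theta'}$ has dimension $n^2+n(n+1)/2$. Indeed, if a combination of an infinitesimal similarity $Y$ and a shift $X$ vanishes, then $\Gamma(\theta')Y=0$, so $Y=0$ and then $X=0$.

By Lemma 2, $J_0$ has kernel $\mathcal V_\theta$ and nonzero singular values $\gtrsim1$. The map $J_\zeta$ vanishes on $\mathcal V_{\theta+\zeta}$, so its rank is at most that of $J_0$. Weyl's inequality and (14) give, for real $\zeta$ with $|\zeta|$ small:
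$$\ker J_\zeta=\mathcal V_{\theta+\zeta},\quad\text{and all nonzero singular values of }J_\zeta\text{ are }\asymp1.\tag{19}$$
Here and below, singular values and adjoints refer to $|\cdot|$ and the Frobenius norm.

### A.5. The proof of Theorem 2

**The expansion of the estimate.** We work on $\mathcal E$. Let $\Upsilon$ be the shift $X$ followed by the similarity $\mathcal T$ from Theorem 1. Then $\theta_\circ=\Upsilon(\theta+\zeta_\circ)$ and $\Sigma_L\circ\Upsilon=\Sigma_L$. In particular, $\Sigma_\circ\succ0$ by Lemma 6.

Write the increment in Step 4 as $h=D\Upsilon(\theta+\zeta_\circ)[\xi]$. The similarity is linear on $\Theta$, and the derivative of the shift is
$$\xi\mapsto(\xi_M,\ \xi_\Omega-\xi_MXM'^\top-M'X\xi_M^\top,\ \xi_\Pi).$$
This map and its inverse have norm $\lesssim1$, because $\sqrt L\|\xi_M\|_{\rm F}\le|\xi|$. By Lemma 6,
$$\mathcal G(A_\circ)\asymp\mathcal T\mathcal G(A')\mathcal T^\top\asymp\mathcal T\mathcal G\mathcal T^\top.$$
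Hence $|h|_{A_\circ}\asymp|\xi|$ for all corresponding $h$ and $\xi$. Expanding (3) gives the exact identity
$$\widehat\theta=\Upsilon(\theta+\zeta),\qquad \zeta=\zeta_\circ+\xi+(0,\xi_MX\xi_M^\top,0),$$
where the last summand has norm $O(|\xi|^2)$.

Put $W=W(\zeta_\circ)$, $J=J_{\zeta_\circ}$ and $R=W^{-1/2}(E+I-W)W^{-1/2}$. The objective (8) equals $\|R-J\xi\|_{\rm F}$. We have $W-I=J_0\zeta_\circ+O(\epsilon^2)$ in Frobenius norm. By (14) and (16), for every $h'$,
$$\langle Jh',R\rangle=\langle B_{h'}(\zeta_\circ),E+I-W\rangle=\langle J_0h',E-J_0\zeta_\circ\rangle+O(\epsilon^2|h'|).$$
In particular, $J^*R=O(\epsilon)$. By (19), the minimizer of least norm $|\cdot|$ is $O(\epsilon)$. The algorithm selects the least minimizer in an equivalent norm, so $|\xi|\lesssim\epsilon$.

The normal equations $J^*J\xi=J^*R$ and (14) now give
$$J_0^*\big(J_0(\zeta_\circ+\xi)-E\big)=O(\epsilon^2).$$
Let $E_0$ be the orthogonal projection of $E$ onto the range of $J_0$. By (19),
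$$|\zeta|\lesssim\epsilon,\qquad \|J_0\zeta-E_0\|_{\rm F}\lesssim\epsilon^2.\tag{20}$$

**The Kalman gain.** Let $\mathcal R(P',M',\Omega')$ be the Schur complement of the lower right block of $\Omega'-\mathcal L_{M'}(P')$. Equation (4) says that $\mathcal R=0$. By Lemma 4(a), $\mathcal R$ is holomorphic and $\lesssim1$ on a complex Frobenius ball of radius $\kappa^{-c}$ around the true point. Its derivative in $P'$ at that point is $\mathcal D(Y)=FYF^\top-Y$, and
$$\|\mathcal D^{-1}\|\le\sum_j\|F^j\|^2\lesssim1.$$
By Cauchy's estimates, $P'\mapsto P'-\mathcal D^{-1}\mathcal R(P',M',\Omega')$ is a contraction of a ball of radius $\kappa^{-c}$ into itself, whenever $(M'-M,\Omega'-\Omega)$ is small. Its fixed point is holomorphic in $(M',\Omega')$, and real for real data.

The resulting gain $K'$ is therefore holomorphic and $\lesssim1$ on a ball of radius $\kappa^{-c}$. For real data in a smaller such ball, $S'\succ0$ and $P-F'PF'^\top\succ0$. So $K'$ comes from the unique solution of (4).

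**Part (a).** By (20) and $\mathcal G\succeq LI$, we have $\|\zeta_M\|+\|\zeta_\Omega\|\lesssim\epsilon/\sqrt L$. Hence the triples $(A,C,K)$ at $\theta+\zeta$ and at $\theta$ differ by $O(\epsilon/\sqrt L)$.

Normalize each triple by its own similarity $(\Gamma^\top\Gamma)^{1/2}$. The matrix square root is $\kappa^c$-Lipschitz on matrices $\succeq\kappa^{-c}I$, so the difference remains $O(\epsilon/\sqrt L)$. Two bases of one system in which $\Gamma$ has orthonormal columns differ by an orthogonal matrix. This proves (10).

**Part (b).** The functional $Dg(\theta)$ vanishes on $\mathcal V_\theta=\ker J_0$. So $Dg(\theta)[h]=\langle B_g,J_0h\rangle$ for some $B_g$ in the range of $J_0$, and $\sigma_\theta(g)=\sqrt2\|B_g\|_{\rm F}$. Since $g(\widehat\theta)=g(\theta+\zeta)$, Taylor's theorem and (20) give
$$g(\widehat\theta)-g(\theta)=\langle B_g,E\rangle+O\big((\sigma_\theta(g)+b(g))\epsilon^2\big).\tag{21}$$
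The first term is an average as in Lemma 3, with $s=\sigma_\theta(g)$. Thus (11) fails with probability at most $3e^{-u}<\delta$.

**Part (c).** An aligned entry is a holomorphic function of $(M',\Omega')$, bounded by $\kappa^c$ on a Frobenius ball of radius $\kappa^{-c}$. In the norm $|\cdot|$, its first and second derivatives are therefore $O(L^{-1/2})$ and $O(L^{-1})$. Lemma 2 gives $\sigma_\theta(g)\lesssim L^{-1/2}$.

For an entry of $K$, let $\dot K$ be the corresponding matrix unit. Keep $M$ and $\Pi$ fixed, and take
$$\Omega_s=\mathcal L_M(P)+(K+s\dot K;I)\,S\,(K+s\dot K;I)^\top.$$
For $s$ near zero, the gain is $K+s\dot K$. The tangent $h$ of this curve has $Dg(\theta)[h]=1$ and $\mathcal I_\theta(h)\lesssim|h|^2\lesssim L$. Hence $\sigma_\theta(g)\gtrsim L^{-1/2}$. ∎

### A.6. The proof of Theorem 3

Write $\sigma=\sigma_\theta(g)$, and let $|\zeta|$ be small. By (19), the suprema that define $\sigma$ and $\sigma_{\theta+\zeta}(g)$ are attained at directions of norm $\lesssim1$. For such directions, passing from $\theta$ to $\theta+\zeta$ changes $Dg$ by $O(\sigma|\zeta|)$ and the information by $O(|\zeta|)$. Therefore
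$$\sigma_{\theta+\zeta}(g)=\sigma\,(1+O(|\zeta|)).\tag{22}$$

**Part (a).** Take $u=\log(4N)$. If $N<\kappa^cu$, the claim is trivial after increasing its exponent. Otherwise, (21) shows that on $\mathcal E$ the standardized error equals
$$\sqrt N\langle B_g,E\rangle/\sigma+O(u/\sqrt N).$$
The claim follows from Lemma 3 and the Lipschitz continuity of $\Phi$.

Since $\Upsilon$ is a diffeomorphism that preserves $\Sigma_L$ and $g$, we have $\sigma_{\widehat\theta}(g)=\sigma_{\theta+\zeta}(g)$. On $\mathcal E$ the standardized error is $O(\sqrt u)$. By (22), changing the denominator changes it by $O(u/\sqrt N)$.

**Part (b).** We first record a bound on total variation. For symmetric $\Lambda$ with $\|\Lambda\|_{\rm F}$ below an absolute constant,
$${\rm TV}\big(\mathcal N(0,I)^{\otimes N},\mathcal N(0,I+\Lambda)^{\otimes N}\big)\le2\Phi\big(\sqrt{N/8}\,\|\Lambda\|_{\rm F}\big)-1+c\big(\|\Lambda\|_{\rm F}+N^{-1/2}\big).\tag{23}$$
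To prove it, diagonalize $\Lambda\neq0$, with eigenvalues $a_i$. The log-likelihood ratio of one sample is
$$\frac12\sum_i\Big(\frac{a_iy_i^2}{1+a_i}-\log(1+a_i)\Big).$$
Under the two laws, its means are $\mp\|\Lambda\|_{\rm F}^2/4$ and its variances are $\|\Lambda\|_{\rm F}^2/2$, each with relative error at most $c\|\Lambda\|$. The total variation is the difference between the two probabilities that the sum of the $N$ ratios is positive. Lemma 3 and the boundedness of $x\Phi'(x)$ give (23).

Choose $h$ with $\mathcal I_\theta(h)=1$, $Dg(\theta)[h]=\sigma$ and $|h|\asymp1$. Put $s_*=N^{-1/4}/|h|$. By Lemma 6, the points $\theta+sh$ with $0\le s\le s_*$ are systems with condition number $\lesssim1$. By (22) and the bound on $b(g)$, there is a $\beta=\kappa^cN^{-1/4}<1/4$ such that, on this segment,
$$\frac{d}{ds}g(\theta+sh)\ge(1-\beta)\sigma,\qquad \sigma_{\theta+sh}(g)\le(1+\beta)\sigma.$$

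Put $\Delta=2t(1+4\beta)/\sqrt N$, $r=\lfloor s_*/\Delta\rfloor$ and $\theta_j=\theta+j\Delta h$ for $0\le j\le r$. Since $(1+4\beta)(1-\beta)>1+\beta$, the events
$$\mathcal S_j=\big\{|\widetilde g-g(\theta_j)|\le t\,\sigma_{\theta_j}(g)/\sqrt N\big\}$$
are disjoint. If $f_j$ is the density of the data under $\theta_j$, then
$$\sum_{j=0}^r\mathbb P_{\theta_j}(\mathcal S_j)\le\int\max_jf_j\le1+\sum_{j<r}\int(f_{j+1}-f_j)_+.$$

Each integral in the last sum is a total variation distance. By (14), after whitening at $\theta_j$, the covariance at $\theta_{j+1}$ is $I+\Lambda$ with
$$\|\Lambda\|_{\rm F}\le\sqrt2\,\Delta\,(1+O(N^{-1/4})).$$
If $r\ge1$, then $\Delta\le s_*\lesssim N^{-1/4}$, so (23) bounds each integral by $2\Phi(t)-1+O(N^{-1/4})$. Also, $1/(r+1)\le\Delta/s_*\lesssim tN^{-1/4}$. Hence some $j$ satisfies
$$\mathbb P_{\theta_j}(\mathcal S_j)\le2\Phi(t)-1+\kappa^c(1+t)N^{-1/4}.$$
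Take $\theta'=\theta_j$. ∎

### A.7. The proof of Theorem 4

On $\mathcal E$, the matrix $\widehat A$ is similar to $A'=A+\zeta_A$, where $\|\zeta_A\|\lesssim\epsilon/\sqrt L$ by (20). As in [1], the first claim follows from Elsner's inequality [19]:
$$d_{\rm H}(A',A)\le(\|A\|+\|A'\|)^{1-1/n}\|A'-A\|^{1/n}.$$

Now let $\lambda$ be simple, and write $\chi=\chi(\lambda)\ge1$ and $\tau=\tau_L(\lambda)$. Let $\varphi$ be a unit right eigenvector, and let $\psi$ be the left eigenvector with $\psi^*\varphi=1$. The spectral projector $\mathcal Q=\varphi\psi^*$ is the contour integral of the resolvent over the circle, so $\|\psi\|\le\chi$. From (9),
$$\mathcal G\succeq\tau\varphi\varphi^*,\qquad \psi^*\mathcal G\psi=\tau\|\psi\|^2.$$

Let $\zeta$ be complex with $|\zeta|\le1/(4\chi^2)$, and put $A'=A+\zeta_A$. On the circle, the resolvent of $A'$ has norm at most $2\chi$ and differs from that of $A$ by at most $1/2$. So the corresponding projector $\mathcal Q'$ satisfies $\|\mathcal Q'\|\le2\chi$ and $\|\mathcal Q'-\mathcal Q\|\le1/2$. It therefore has rank one, and the enclosed eigenvalue $\lambda'=\operatorname{tr}(\mathcal Q'A')$ is holomorphic in $\zeta$.

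Applying $\mathcal Q'A'=\lambda'\mathcal Q'$ to $\varphi$ gives $(\lambda'-\lambda)\mathcal Q'\varphi=\mathcal Q'\zeta_A\varphi$. Since $\|\mathcal Q'\varphi\|\ge1/2$,
$$|\lambda'-\lambda|\le4\chi\|\zeta_A\varphi\|\le4\chi\,|\zeta|\,\tau^{-1/2}.$$
With (20), this proves (12). By Cauchy's estimates, the first two derivatives of $g$ are $O(\tau^{-1/2})$ on a ball of radius $\kappa^{-c}$. Thus $b(g)\lesssim\tau^{-1/2}$ and, by Lemma 2, $\sigma_\theta(g)\lesssim\tau^{-1/2}$.

For the reverse inequality, perturb only $A$, in the direction $h_A=\operatorname{Re}(a\varphi\psi^*)$ with $|a|=1$. Then
$$\mathcal I_\theta(h)\lesssim|h|^2\le\psi^*\mathcal G\psi\le\chi^2\tau,$$
and the derivative of the eigenvalue is $\psi^*h_A\varphi$. If $\lambda$ is real, take real eigenvectors and $a=1$; the derivative is then $1$. Otherwise $\psi^*\bar\varphi=0$ and the derivative is $a/2$, so we take $a=1$ for the real part and $a=\mathrm i$ for the imaginary part. In every case $\sigma_\theta(g)\gtrsim\tau^{-1/2}$. Hence $b(g)\lesssim\sigma_\theta(g)$, and Theorem 3 applies. ∎
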